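# The Price of Unbiased Sparse Recovery in Over-the-Air FL with Compression and Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for over-the-air federated learning (*AirFL*) with sparsification, clipping and linear compression treat the server's recovery error as zero-mean noise whose variance $v$ is known before training. Bayesian recovery algorithms do not behave in this way, because they shrink the signal. This paper determines the smallest $v$ for which the model can be made exactly true. The result holds for orthogonally invariant compression matrices with any bounded spectrum, and for a broad class of signal sets that includes sums of clipped Top-$k$ vectors. Let $v^*$ be the least worst-case variance of an exactly unbiased decoder, and let $r^*$ be the unconstrained minimax error. We prove that $1/v^*=\sigma^{-2}\mathsf R(-r^*/\sigma^2)$ up to a vanishing relative error, where $\sigma^2$ is the noise power and $\mathsf R$ is the R-transform of the spectrum. For $M$ orthonormal rows in dimension $d$, this reads $(1-\sigma^2/v^*)(1-r^*/v^*)=1-M/d$. Thus an equation known from state evolution under i.i.d. priors is a fundamental limit of unbiased decoding, and it needs no prior.

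## I. Introduction

In federated learning (FL), devices train a common model by repeatedly sending updates to a server. On a wireless uplink they can transmit at the same time, so that the channel adds their updates. When the model has more entries than there are channel uses, each update is sparsified and linearly compressed, and the server estimates the sum by sparse recovery [2].

Wen, Xing and Simeone [1] analyzed one such protocol, *AirFL-Clip-Comp*, with the aim of obtaining a convergence bound that can be evaluated offline. Their Assumption 4, used again in [3], asks that the recovery error have zero mean, be uncorrelated with the signal, and have variance $v^{(t)}$ per entry. They regard Bayesian recovery as satisfying it approximately, and they evaluate $v^{(t)}$ by state evolution (SE) under a postulated Bernoulli–Gaussian prior. This raises a question: *what is the least variance with which the assumption can hold exactly, whatever the devices send?*

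Several lines of work come close. For i.i.d. priors, the SE fixed point of orthogonal approximate message passing (OAMP) satisfies $1/\tau^2=\sigma^{-2}\mathsf R(-\mathrm{mmse}/\sigma^2)$, where $\tau^2$ is the noise variance before denoising [4, Theorem 3], [6]. This agrees with the replica prediction [5], which has been proved for Gaussian matrices [7], [8] and, under a high-temperature condition, for invariant ones [9]. Debiased estimators for invariant matrices [10], [11] remove the bias asymptotically. With a fixed matrix, exact unbiasedness is impossible at finite variance [12]. With a random design, it can be obtained by correcting a predictor on held-out data, an idea used in survey sampling [13] and randomized experiments [14]. A related correction is used for gradient compressors [15]. To our knowledge, none of these works identifies the minimum variance of exactly unbiased recovery under a random matrix.

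We make two contributions.

- First, we turn any recovery algorithm into an exactly unbiased decoder whose variance is bounded by the linear-stage SE formula of OAMP. This holds in every dimension and for every signal.
- Second, and mainly, we prove a matching converse. The two results give the optimal unbiased variance as a function of the minimax error. This function depends on the spectrum and the noise power, but not on the signal set. No product structure or high-temperature condition is required.

Sec. II sets up the problem, and Sec. III constructs the decoder. Sec. IV states the results, Sec. V illustrates them, and Sec. VI lists open questions. All proofs are in the appendices.

## II. System Model

### A. Learning Protocol

In round $t$ of AirFL-Clip-Comp [1], device $i\in[R]$ computes a model difference $\Delta_i^{(t)}\in\mathbb R^d$ by local SGD with learning rate $\eta^{(t)}$. It adds its error memory $m_i^{(t)}$ and forms

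$$\tilde x_i^{(t)}=\operatorname{clip}\Big(\tfrac1{\eta^{(t)}}\operatorname{Top}_k\big(m_i^{(t)}+\Delta_i^{(t)}\big),\sqrt P\Big),\tag{1}$$

where $\operatorname{clip}(x,c)=\min\{1,c/\|x\|\}\,x$. The server needs the sum $\tilde x^{(t)}=\sum_i\tilde x_i^{(t)}$, which lies in

$$\mathcal X_{R,k}=\Big\{\sum_{i=1}^Rx_i:\ \|x_i\|_0\le k,\ \|x_i\|^2\le P\Big\}.\tag{2}$$

From an estimate $\hat x^{(t)}$, it sets $\theta^{(t+1)}=\theta^{(t)}-\eta^{(t)}\hat x^{(t)}/R$.

### B. Communication Model

All devices apply the same $M\times d$ matrix $A$, with $M\le d$. The condition $\|A\|_2\le1$ enforces the power constraint. We draw $A$ afresh in each round from shared randomness, so it is independent of the current signal. Dropping the round index and writing $x$ for $\tilde x^{(t)}$, the server receives

$$y=Ax+n,\qquad n\sim\mathcal N(0,\sigma^2I).\tag{3}$$

### C. Two Measures of the Estimation Error

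A decoder $\hat x=\mathcal E(y,A)$ is *unbiased on* $\mathcal X$ if $\mathbb E\hat x=x$ for every $x\in\mathcal X$, where the mean is over $A$ and $n$. Define

$$r^*=\inf_{\mathcal E}\ \sup_{x\in\mathcal X}\frac{\mathbb E\|\hat x-x\|^2}{d},\qquad v^*=\inf_{\mathcal E\text{ unbiased on }\mathcal X}\ \sup_{x\in\mathcal X}\frac{\mathbb E\|\hat x-x\|^2}{d}.\tag{4}$$

For $\mathcal X=\mathcal X_{R,k}$, the number $v^*$ is the best constant with which Assumption 4 of [1] can be guaranteed before training. Indeed, an unbiased decoder has zero-mean error given the past and the current signal. Conversely, every point of (2) is the deterministic first-round signal of some learning problem: take one full-batch local step with $\nabla f_i(\theta^{(0)})=x_i$. The zero-mean requirement therefore forces unbiasedness on all of (2).

A posterior mean does not meet the assumption. Its error is orthogonal to the estimate, so $\mathbb E\langle\hat x-x,x\rangle=-\mathbb E\|\hat x-x\|^2$.

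## III. AirFL with Unbiased Recovery via Cross-Fitting

### A. Compression Matrices

Let $U$ be a random $d\times d$ orthogonal matrix with exchangeable rows $a_1^T,\dots,a_d^T$. Examples are a Haar matrix and any fixed orthogonal matrix with randomly permuted rows. Fix *gains* $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$, with $\lambda_i=0$ for $i>M$, and let the rows of $A$ be $\sqrt{\lambda_i}\,a_i^T$. After padding $y$ with pure noise, (3) becomes

$$y_i=\sqrt{\lambda_i}\,a_i^Tx+n_i,\qquad i\in[d].\tag{5}$$

Write $N=\sum_i\lambda_i=\|A\|_F^2>0$. The choice suggested in [1], namely $M$ rows of an orthogonal matrix, has $\lambda_1=\dots=\lambda_M=1$ and $N=M$.

Decoders may use all of $U$ and private randomness. This does not change (4), because averaging the output given $(y,A)$ preserves its mean and cannot increase its error.

For $e\ge0$, define

$$V(e)=\Big(\frac1d\sum_i\frac{\lambda_i}{\sigma^2+\lambda_ie}\Big)^{-1}-e,\qquad D(e)=\frac1d\sum_i\frac{\sigma^2e}{\sigma^2+\lambda_ie}.\tag{6}$$

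The R-transform of the spectrum is defined by $\mathsf R(G(s))=s-1/G(s)$, where $G(s)=d^{-1}\sum_i(s-\lambda_i)^{-1}$. Taking $s=-\sigma^2/e$ gives

$$\frac1{V(e)}=\frac1{D(e)}-\frac1e=\frac1{\sigma^2}\,\mathsf R\Big(-\frac{D(e)}{\sigma^2}\Big),\tag{7}$$

with $e=0$ understood as a limit. The function $V$ is the linear-stage SE map of OAMP [4, Eq. (39a)].

### B. The Decoder

Given a parameter $e\ge0$, let

$$\omega_i=\frac{(V(e)+e)\lambda_i}{\sigma^2+\lambda_ie},\qquad t_{ij}=\frac{(\omega_i-1)(1-\omega_j)}{\sum_{l\in\mathcal I}(\omega_l-1)}\quad(i\in\mathcal I,\ j\in\mathcal J),\tag{8}$$

where $\mathcal I=\{i:\omega_i>1\}$ and $\mathcal J=\{j:\omega_j<1\}$. Since $\sum_i\omega_i=d$, we have $\sum_jt_{ij}=\omega_i-1$ and $\sum_it_{ij}=1-\omega_j$.

> **Algorithm 1: Cross-fitted recovery at the server**
>
> 1. Compute the weights (8).
> 2. For each $(i,j)\in\mathcal I\times\mathcal J$, compute a *predictor* $\mu^{ij}\in\mathbb R^d$ of $x$ from $(a_l,y_l)_{l\ne i,j}$, using any recovery algorithm.
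> 3. Output
> $$\hat x=\sum_{i:\lambda_i>0}\frac{\omega_iy_i}{\sqrt{\lambda_i}}\,a_i-\sum_{i\in\mathcal I,\,j\in\mathcal J}t_{ij}\big(a_ia_i^T-a_ja_j^T\big)\mu^{ij}.\tag{9}$$

Leave-one-out and leave-two-out corrections for scalar targets appear in [13] and [14], respectively. The weights (8) are chosen so that the vector error can be bounded without any stability condition on the predictors. For $M$ orthonormal rows, $\mu^{ij}$ can be taken independent of $j$, so $M$ runs of the recovery algorithm suffice.

## IV. Main Results

### A. Bounds in Every Dimension

**Theorem 4.1 (Achievability).** Let $U$ have exchangeable rows, and let the predictors be square integrable. Then (9) satisfies $\mathbb E\hat x=x$ for every $x\in\mathbb R^d$. If, at a given $x$,

$$\mathbb E\big(a_i^T(x-\mu^{ij})\big)^2\le e\qquad\text{for all }(i,j)\in\mathcal I\times\mathcal J,\tag{10}$$

then $\mathbb E\|\hat x-x\|^2\le d\,V(e)$.

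*Proof:* See Appendix A.

For lower bounds, define the *core* $\mathcal X^\circ$ as the set of points of $\mathcal X$ that remain in $\mathcal X$ under every sufficiently small change of any one coordinate.

**Proposition 4.1 (Noise floor).** Let $\mathcal X^\circ\ne\emptyset$. For any distribution of $A$ with $\|A\|_2\le1$,

$$v^*\ge \frac{d\sigma^2}{\mathbb E\|A\|_F^2}\ge\frac dM\,\sigma^2.$$

If $A$ is deterministic and $M<d$, then $v^*=\infty$.

*Proof:* See Appendix B.

Proposition 4.1 is the classical Cramér–Rao argument, and its last statement is the obstruction of [12]. It does not account for how hard the signal is to recover. The next theorem does.

### B. The Optimal Variance

**Assumption 1 (Signal set).** The set $\mathcal X$ is nonempty, and for some $S,\epsilon>0$:

1. $\|x\|^2\le Sd$ for all $x\in\mathcal X$;
2. $c\mathcal X\subseteq\mathcal X$ for all $c\in[0,1]$;
3. every point of $\mathcal X$ is within distance $\epsilon\sqrt{Sd}$ of a point of $\mathcal X^\circ$.

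**Assumption 2 (Invariance).** The matrix $U$ is Haar distributed.

The set (2) satisfies Assumption 1 with $S=R^2P/d$ and $\epsilon=2/(R\sqrt k)$. To reach the core, set the $k$-th largest entry of $x_1$ in magnitude to zero, which moves $x$ by at most $\sqrt{P/k}$, and then shrink $x_1$ slightly. The assumption also covers $\ell_p$ balls, convex bodies containing the origin, and low-rank matrices in a Frobenius ball.

**Theorem 4.2 (Price of unbiasedness).** Under Assumptions 1 and 2, there is a unique $e^*\in[0,S]$ with $D(e^*)=r^*$, and

$$\Big|\frac{v^*}{V(e^*)}-1\Big|=\Big|\frac{v^*}{\sigma^2}\,\mathsf R\Big(-\frac{r^*}{\sigma^2}\Big)-1\Big|\le C\big(N^{-1/16}+\sqrt\epsilon\big),\tag{11}$$

where $C$ depends only on $S/\sigma^2$. With suitable predictors, Algorithm 1 attains $v^*$ up to a relative error of the same order.

*Proof:* See Appendix C.

The main step is to find one prior under which every $a_i^Tx$ is, on average, as hard to estimate as a Gaussian variable with a common variance $e$. An arbitrary prior need not have this property, since it may mix easy and hard signals. We obtain it for a nearly least favorable prior, using an exact identity on the orthogonal group and a one-sided concentration bound.

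**Corollary 4.1 (Two ensembles).** Under Assumption 1, fix $S$ and $\sigma$, let $M\to\infty$ and $\epsilon\to0$, and write $\delta=M/d$.

(a) If $A$ consists of $M$ rows of a Haar matrix, then

$$v^*=(1+o(1))\,\frac{\sigma^2+r^*+\sqrt{(\sigma^2+r^*)^2-4\delta\sigma^2r^*}}{2\delta}.\tag{12}$$

The fraction is the larger root of $(v-\sigma^2)(v-r^*)=(1-\delta)v^2$.

(b) If $A$ has i.i.d. $\mathcal N(0,1/d)$ entries, without the constraint $\|A\|_2\le1$, and $\delta$ has a limit in $(0,1)$, then

$$v^*=\frac{\sigma^2+r^*}{\delta}+o(1).\tag{13}$$

*Proof:* See Appendix D.

## V. Examples and Discussions

The sparse recovery term in [1, Theorem 4.1] is proportional to $\sum_t(\eta^{(t)})^2v^{(t)}$. For $M$ orthonormal rows and predictors satisfying (10) on $\mathcal X_{R,k}$, Algorithm 1 guarantees in every round that

$$v^{(t)}\le V(e)=\underbrace{\frac dM\,\sigma^2}_{\text{channel noise}}+\underbrace{\Big(\frac dM-1\Big)e}_{\text{prediction error}}.$$

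Zero predictors give the linear decoder $(d/M)A^Ty$, for which $e=R^2P/d$. Sparse recovery can reduce the second term. By Proposition 4.1, no decoder and no admissible matrix can reduce the first.

The table evaluates the fraction in (12) at the ratio $M/d=0.6$ used in [1].

| $r^*/\sigma^2$ | 0 | 0.2 | 1 | 10 |
|---|---|---|---|---|
| $v^*/\sigma^2$ | 1.67 | 1.82 | 2.72 | 17.4 |

These are large-system values, not simulations. The constant and exponent in (11) have not been optimized, and they do not certify these values at the model size of [1].

The ratio $v^*/r^*$ can be unbounded. In the setting of Corollary 4.1(b), take $\mathcal X=\mathcal X_{R,k}$ with $Rk\ln d=o(M)$. Then [16, Theorem 5] gives

$$r^*\le(2+o(1))\,\sigma^2\,\frac{Rk}{M}\ln\frac d{Rk}\to0,$$

whereas $v^*=\sigma^2/\delta+o(1)$. The output error of a recovery algorithm is therefore not a valid substitute for $v^{(t)}$. Among the variables tracked by SE, the counterpart of $v^{(t)}$ is the variance before denoising.

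## VI. Conclusions

The analysis of AirFL-Clip-Comp in [1] assumes an unbiased recovery error. This paper has determined the least variance with which that assumption can hold for invariant compression matrices, and has given a decoder that attains it. The answer depends on the signal set only through its minimax error $r^*$.

Several questions remain. Theorem 4.2 does not compute $r^*$, and the optimal predictors come from a minimax theorem, so they need not be efficient. Matrices that are not orthogonally invariant are covered on the converse side only by Proposition 4.1. It would also be useful to make (11) uniform in the signal-to-noise ratio.

## Appendix A: Proof of Theorem 4.1

Exchangeability and $\sum_ia_ia_i^T=I$ give $\mathbb E\,a_ia_i^T=I/d$. Since $\sum_i\omega_i=d$, the first sum in (9) has mean $x$. Swapping $a_i$ and $a_j$ preserves the law of $(U,n)$ and does not change $\mu^{ij}$. Hence every term of the second sum has mean zero. The same swap shows that (10) also holds with $a_j$ in place of $a_i$.

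For $i\in\mathcal I$ and $j\in\mathcal J$, orthonormality gives

$$a_i^T(\hat x-x)=\frac{\omega_in_i}{\sqrt{\lambda_i}}+\sum_{l\in\mathcal J}t_{il}\,a_i^T(x-\mu^{il}),$$

$$a_j^T(\hat x-x)=\frac{\omega_jn_j}{\sqrt{\lambda_j}}-\sum_{l\in\mathcal I}t_{lj}\,a_j^T(x-\mu^{lj}).$$

The noise term is absent for a row of zero gain, and the sum is absent for a row of weight one. In each line, the noise term is independent of the sum. The coefficients in the sum for row $i$ are nonnegative and total $|\omega_i-1|$. Minkowski's inequality and (10) therefore give

$$\mathbb E\|\hat x-x\|^2\le\sum_{\lambda_i>0}\frac{\sigma^2\omega_i^2}{\lambda_i}+e\sum_i(\omega_i-1)^2=\sum_{\lambda_i>0}\omega_i^2\,\frac{\sigma^2+\lambda_ie}{\lambda_i}-de=d\,V(e).\qquad\blacksquare$$

## Appendix B: Proof of Proposition 4.1

Let $\hat x$ be unbiased on $\mathcal X$ with finite variance. Fix $x\in\mathcal X^\circ$, and let $b_j$ be the $j$-th standard basis vector. The likelihood ratio of $x+sb_j$ against $x$ is

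$$L_s=\exp\Big(\frac{s\,(A^Tn)_j}{\sigma^2}-\frac{s^2\|Ab_j\|^2}{2\sigma^2}\Big).$$

For small $s$, unbiasedness gives $\mathbb E[\hat x(L_s-1)/s]=b_j$. As $s\to0$, $(L_s-1)/s$ converges to $(A^Tn)_j/\sigma^2$ in $L^2$. This holds for bounded $A$ and also for Gaussian $A$. Hence

$$\mathbb E\big[(\hat x-x)\,n^TA\big]=\sigma^2I_d.\tag{14}$$

Taking the trace and applying Cauchy–Schwarz yields

$$d^2\sigma^4\le\mathbb E\|\hat x-x\|^2\cdot\sigma^2\,\mathbb E\|A\|_F^2,$$

and $\|A\|_F^2\le M$. If $A$ is deterministic, the left side of (14) has rank at most $M$, which is impossible for $M<d$. $\blacksquare$

## Appendix C: Proof of Theorem 4.2

Rescale so that $\sigma=1$. The letter $C$ denotes constants depending only on $S$. Put

$$\beta=N^{-1/16}+\sqrt\epsilon,\qquad h=N^{-1/8}.$$

### Preliminaries

Write $V=\alpha_0/\alpha_1$ and $D=e\alpha_0$, where

$$\alpha_0(e)=\frac1d\sum_i\frac1{1+\lambda_ie},\qquad \alpha_1(e)=\frac1d\sum_i\frac{\lambda_i}{1+\lambda_ie},\qquad \alpha_0+e\alpha_1=1.$$

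Both $\alpha_0$ and $\alpha_1$ have logarithmic derivative in $[-1,0]$. Using Jensen's inequality for the lower bound on $V$, we obtain on $[0,S]$

$$\frac dN\le V\le(1+S)\frac dN,\qquad|(\ln V)'|\le1,\qquad D'\ge(1+S)^{-2}.\tag{15}$$

A *prior* is a finitely supported distribution on the ball $\|x\|^2\le Sd$. Consider (5) with $x\sim\pi$ and an arbitrary gain vector $\gamma\in[0,1]^d$. Let $z=Ux$, and let hats on $z$ and $n$ denote conditional means given $(y,U)$. Define

$$\rho_i^\pi(\gamma)=\mathbb E(z_i-\hat z_i)^2,\qquad \xi_i^\pi(\gamma)=\frac{\rho_i^\pi(\gamma)}{1-\gamma_i\rho_i^\pi(\gamma)},\qquad I^\pi(\gamma)=I(x;y\mid U).$$

Note that $\hat n_i=n_i+\sqrt{\gamma_i}(z_i-\hat z_i)$ and $\mathbb E\hat n_i^2=1-\gamma_i\rho_i$. We use five facts.

**(F1)** Each $\rho_i$ lies in $[0,S]$ and is nonincreasing in every gain. Permuting the gains permutes the $\rho_i$. The I-MMSE relation [17] states that $\partial I^\pi/\partial\gamma_i=\rho_i/2$.

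**(F2)** Each $\xi_i$ lies in $[0,S]$ and is nonincreasing in every gain. Indeed, raising $\gamma_i$ by $s$ amounts to observing $\sqrt s\,z_i$ in fresh unit noise. A linear correction of $\hat z_i$ then has error $\rho_i/(1+s\rho_i)$, so $1/\rho_i-\gamma_i$ is nondecreasing in $\gamma_i$. The other gains are covered by (F1).

**(F3)** For $c\in(0,1]$, the law $\pi_c$ of $\sqrt c\,x$ satisfies $\rho_i^{\pi_c}(\gamma)=c\,\rho_i^\pi(c\gamma)$. If $\pi$ is supported on $\mathcal X$, or on $\mathcal X^\circ$, then so is $\pi_c$.

**(F4)** If the prior $\pi'$ is obtained by moving each atom of $\pi$ by at most $\epsilon\sqrt{Sd}$, then $|I^\pi(\gamma)-I^{\pi'}(\gamma)|\le\epsilon S\sum_i\gamma_i$. To see this, move the atoms linearly in unit time, and let $\dot z$ be the velocity of $z$, so that $\mathbb E\dot z_i^2\le\epsilon^2S$. The gradient of $-\ln p(y\mid U)$ is $\hat n$. The derivative of the conditional entropy of $y$ is therefore

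$$\sum_i\sqrt{\gamma_i}\,\mathbb E[\dot z_i\hat n_i]=\sum_i\gamma_i\,\mathbb E[\dot z_i(z_i-\hat z_i)],$$

and Cauchy–Schwarz gives the claim.

**(F5)** Let $\lambda^{-K}$ be $\lambda$ with the gains in $K$ set to zero. With suprema over priors on $\mathcal X$,

$$r^*=\sup_\pi\frac1d\sum_i\rho_i^\pi(\lambda),\qquad \min_{\mu^{ij}}\sup_{x\in\mathcal X}\mathbb E\big(a_i^T(x-\mu^{ij})\big)^2=\sup_\pi\rho_i^\pi(\lambda^{-\{i,j\}}).$$

These follow from Fan's theorem [20]: a minimum over a compact convex set and a supremum over a convex set commute if the function is convex and lower semicontinuous in the first variable and concave in the second. Here the estimators with values in the ball form a weakly compact convex set in $L^2$ of the observation law at $x=0$. Each risk is convex and norm continuous on this set, hence weakly lower semicontinuous. The set contains all posterior means.

By (F2) and (F5), $r^*\le D(S)$, so $e^*$ exists and is unique. Proposition 4.1 and Theorem 4.1 with zero predictors give $d/N\le v^*\le V(S)$. By (15), the theorem is then trivial for $\beta>1/4$. From now on, assume $\beta\le1/4$.

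### Choice of $e$ and the upper bounds

Let $e_p$ be the supremum of $\rho_j^\pi(\lambda^{-K})$ over priors on $\mathcal X$, sets $K$ of size $p$, and $j\in K$. Then $0\le e_1\le e_2\le\dots\le e_d\le S$. By the pigeonhole principle, some $p$ with $2\le p\le\sqrt N+2$ satisfies $e_{p+1}-e_p\le S/\sqrt N$. Fix this $p$, and set

$$e=e_{p+1},\qquad\bar\rho_i=\frac e{1+\lambda_ie}.$$

Let $|K|\le p$. Enlarging $K\cup\{i\}$ to size $p+1$ and using (F2), we find that every prior on $\mathcal X$ satisfies

$$\xi_i^\pi(\lambda^{-K})\le e\quad\text{and}\quad\rho_i^\pi(\lambda^{-K})\le\bar\rho_i\qquad(i\notin K).\tag{16}$$

Since $e_2\le e$, (F5) supplies predictors satisfying (10) on all of $\mathcal X$. Theorem 4.1, (F5) and (16) now give

$$v^*\le V(e),\qquad r^*\le D(e).\tag{17}$$

The following four lemmas show that both bounds are nearly tight.

### Lemmas

**Lemma C.1 (Cramér–Rao bound with a prior).** Let $\pi$ be a prior on $\mathcal X^\circ$, and write $\rho_i=\rho_i^\pi(\lambda)$. For every real $t$,

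$$v^*\ge\frac1d\sum_i\Big[(1-t\lambda_i)^2\rho_i+2t-t^2\lambda_i\Big].\tag{18}$$

*Proof:* Let $\hat x$ be unbiased on $\mathcal X$ with finite variance, and let $\mu$ be the posterior mean of $x$. By (14), $\mathbb E\langle\hat x-x,A^Tn\rangle=d$. Also

$$\mathbb E\langle\mu-x,A^Tn\rangle=\mathbb E\langle n-\hat n,n\rangle=\sum_i\lambda_i\rho_i.$$

Subtracting and conditioning on $(y,U)$ gives $\mathbb E\langle\hat x-\mu,A^T\hat n\rangle=\sum_i(1-\lambda_i\rho_i)$. Expanding $\mathbb E\|\hat x-\mu-tA^T\hat n\|^2\ge0$ yields

$$\mathbb E\|\hat x-\mu\|^2\ge\sum_i(2t-t^2\lambda_i)(1-\lambda_i\rho_i).$$

Finally, $\mathbb E\|\hat x-x\|^2=\mathbb E\|\hat x-\mu\|^2+\sum_i\rho_i$. $\blacksquare$

In the next lemmas, $x'$ is a draw from the posterior, conditionally independent of $x$ given $(y,U)$. For the gain vector $\gamma$ in use, put

$$z'=Ux',\qquad u=z'-z,\qquad n_i'=y_i-\sqrt{\gamma_i}z_i'=n_i-\sqrt{\gamma_i}u_i.$$

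The pairs $(x,n)$ and $(x',n')$ are exchangeable given $(y,U)$. In particular, $n'$ is standard Gaussian.

**Lemma C.2 (Rotation identity).** For any prior and any $\gamma$ with $\gamma_j=0$,

$$\sum_i\gamma_i\rho_i^\pi(\gamma)=\mathbb E[HW],\qquad\text{where }H=\sum_i\gamma_in_in_i',\quad W=\tfrac12u_j^2.\tag{19}$$

*Proof:* Fix $x$, $n$ and $i\ne j$. The posterior weight of $x'$ is proportional to $\pi(x')\exp(-\|n'\|^2/2)$. Write $\mathbb E'$ for the average under these weights.

Rotate rows $i$ and $j$ of $U$ in their plane, keeping $x$ and $n$ fixed. At angle zero, the derivatives of $u_i$, $u_j$ and $-\|n'\|^2/2$ are $u_j$, $-u_i$ and $\sqrt{\gamma_i}\,n_i'u_j$, respectively. The Haar average of $\mathbb E'u_j$ does not depend on the angle, so its derivative vanishes. Multiply this equation by $\sqrt{\gamma_i}\,n_i$ and average over $n$ and $x$. This gives

$$\mathbb E[\sqrt{\gamma_i}\,n_iu_i]=\gamma_i\,\mathbb E\big[n_in_i'(z_j'-z_j)(z_j'-\hat z_j)\big].$$

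The left side is $\mathbb E[n_i(n_i-n_i')]=1-\mathbb E\hat n_i^2=\gamma_i\rho_i$. Average the right side with the expression obtained by exchanging $(x,n)$ and $(x',n')$. The result is $\gamma_i\mathbb E[n_in_i'W]$. Summing over $i$ proves (19). $\blacksquare$

Now fix $K$ with $|K|=p$. Define

$$\gamma=\lambda^{-K},\qquad c=1-2h,\qquad\gamma_i(s)=\gamma_i-(2h-s)\gamma_i^2\quad(0\le s\le2h).$$

Then $c\gamma\le\gamma(s)\le\gamma$. By (F1), (F3) and (16), *every* prior on $\mathcal X$ satisfies

$$\sum_i\gamma_i^2\rho_i^\pi(\gamma(s))\le\Theta_0:=\frac1c\sum_i\lambda_i^2\bar\rho_i.\tag{20}$$

The next lemma turns this bound on the mean into a bound on the upper tail.

**Lemma C.3 (Upper tail).** For every prior $\pi$ on $\mathcal X$, there is $\tau\in[0,h]$ such that, under the gains $\gamma(\tau)$, the variable $\Theta=\frac12\sum_i\gamma_i^2u_i^2$ satisfies

$$\mathbb E(\Theta-\Theta_0)_+\le ChN.$$

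*Proof:* Let $\zeta=(\gamma_iz_i)_{i\in[d]}$. Realize the gains $\gamma(s)$ by observing (5) with gains $\gamma(0)$, together with the process $s\zeta+B_s$, where $B$ is an independent standard Brownian motion. Let $\pi_s$ be the posterior at time $s$, and let $\hat\zeta_s$ and $\Sigma_s$ be the posterior mean and covariance of $\zeta$. Put $\ell_s=\|\zeta-\hat\zeta_s\|^2$ and $F(s)=\mathbb E\ell_s\le SN$.

*Step 1: choice of $\tau$.* The derivative of the minimum mean squared error is $F'(s)=-\mathbb E\|\Sigma_s\|_F^2$ [18]. With $w=h^3$, it follows that

$$\int_0^h\Big(\mathbb E\|\Sigma_s\|_F^2+\frac{F(s)-F(s+w)}w\Big)ds\le2SN.$$

Hence some $\tau\in[0,h]$ satisfies

$$\mathbb E\|\Sigma_\tau\|_F^2\le2SN/h,\qquad F(\tau)-F(\tau+w)\le2Sh^2N.\tag{21}$$

Let $\bar\ell=w^{-1}\int_\tau^{\tau+w}\ell_s\,ds$. For $s\ge\tau$ we have $\mathbb E\|\hat\zeta_s-\hat\zeta_\tau\|^2=F(\tau)-F(s)$. Cauchy–Schwarz therefore gives

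$$\mathbb E|\ell_\tau-\bar\ell|\le ChN.\tag{22}$$

*Step 2: $\bar\ell$ is nearly a function of $x$.* Let $\imath_s=\ln(\pi_s(x)/\pi(x))$ be the information density at the true signal. Itô's formula gives the pointwise I-MMSE relation (see [19])

$$d\imath_s=\tfrac12\ell_s\,ds+\langle\zeta-\hat\zeta_s,dB_s\rangle.\tag{23}$$

Over $[\tau,\tau+w]$, the stochastic integral has mean zero given $x$ and second moment at most $wSN$.

For fixed $s$, in terms of the standard Gaussian noise $n$ of the equivalent model (5),

$$\imath_s=-\ln\sum_{x'}\pi(x')\exp\big(\tfrac12\|n\|^2-\tfrac12\|n'\|^2\big).$$

Its derivatives are

$$\partial_{n_i}\imath_s=\sqrt{\gamma_i(s)}\,(z_i-\hat z_i),\qquad\nabla_{a_i}\imath_s=-\sqrt{\gamma_i(s)}\;\mathbb E'[n_i'(x'-x)].$$

Averaging also over $x\sim\pi$, we get $\mathbb E\|\nabla_n\imath_s\|^2\le SN$ and $\mathbb E\|\nabla_U\imath_s\|_F^2\le4SdN$.

We now use the Poincaré inequality $\operatorname{Var}f\le\kappa\,\mathbb E\|\nabla f\|^2$. It holds with $\kappa=1$ for the standard Gaussian measure, and with $\kappa=O(1/d)$ for Haar measure on $SO(d)$ in the Frobenius metric [21, Ch. 5]. We may take $U\in SO(d)$, because $\imath_s$ does not depend on the sign of a row in $K$. Tensorization gives $\mathbb E\operatorname{Var}(\imath_s\mid x)\le CN$. With $\phi(x)=\mathbb E[\bar\ell\mid x]$, (23) then yields

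$$\mathbb E|\bar\ell-\phi(x)|\le C\sqrt N/w=ChN.\tag{24}$$

*Step 3: $\phi$ rarely exceeds $\Theta_0$.* Let $\mathcal G=\{x:\phi(x)>\Theta_0\}$, and suppose that $\pi(\mathcal G)>0$. On $\mathcal G$,

$$\imath_s=\imath_s^{\mathcal G}+\ln\frac{\pi_s(\mathcal G)}{\pi(\mathcal G)},$$

where $\imath_s^{\mathcal G}$ is the information density of the prior $\pi(\cdot\mid\mathcal G)$. The mean of the last term multiplied by $1_{\mathcal G}$ equals $\mathbb E[\pi_s(\mathcal G)\ln(\pi_s(\mathcal G)/\pi(\mathcal G))]$. This is nonnegative by Jensen's inequality, and it is at most $\pi(\mathcal G)\ln(1/\pi(\mathcal G))\le1$.

The conditional prior is again a prior on $\mathcal X$, so (20) and (23) apply to it. Thus

$$\mathbb E[1_{\mathcal G}\phi]=\frac2w\,\mathbb E\big[1_{\mathcal G}(\imath_{\tau+w}-\imath_\tau)\big]\le\pi(\mathcal G)\,\Theta_0+\frac2w.$$

Hence $\mathbb E(\phi-\Theta_0)_+\le2/w\le2hN$, which also holds when $\pi(\mathcal G)=0$. Together with (22) and (24), this gives $\mathbb E(\ell_\tau-\Theta_0)_+\le ChN$.

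*Step 4: two posterior draws.* Let $\zeta'$ and $\ell'_\tau$ correspond to $x'$. Then

$$\Theta=\tfrac12(\ell_\tau+\ell_\tau')-\langle\zeta-\hat\zeta_\tau,\zeta'-\hat\zeta_\tau\rangle.$$

The variable $\ell_\tau'$ has the same law as $\ell_\tau$. By (21), the inner product has second moment $\mathbb E\|\Sigma_\tau\|_F^2\le C(hN)^2$. The lemma follows. $\blacksquare$

**Lemma C.4 (Least favorable prior).** There is a prior $\pi^*$ on $\mathcal X^\circ$ whose gaps $g_i=\bar\rho_i-\rho_i^{\pi^*}(\lambda)\ge0$ satisfy

$$\sum_i\lambda_ig_i\le C\beta N,\qquad\sum_ig_i\le C\beta d.\tag{25}$$

*Proof:* Put

$$H_0=N-\sum_i\lambda_i^2\bar\rho_i=\sum_i\frac{\lambda_i}{1+\lambda_ie},\qquad\Phi=eH_0=\sum_i\lambda_i\bar\rho_i.$$

*Step 1: from prediction to denoising.* By the choice of $p$, there are a prior $\pi$ on $\mathcal X$, a set $K$ of size $p$, and $j\in K$ such that $\rho_j^\pi(\gamma)\ge e-Ch$, where $\gamma=\lambda^{-K}$. Take $\tau$ from Lemma C.3, and define $H$ and $W$ under the gains $\gamma(\tau)$. Then $\mathbb EW=\rho_j^\pi(\gamma(\tau))\ge e-Ch$.

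Since $(n_i-n_i')^2=\gamma_i(\tau)u_i^2$ and $\gamma(\tau)\le\gamma$,

$$H\ge\tfrac12\sum_i\gamma_i(\tau)\big(n_i^2+n_i'^2\big)-\Theta.$$

The first term on the right has mean at least $c(N-p)$ and standard deviation at most $\sqrt{2N}$. Also $\Theta_0\le N-H_0+ChN$. By Lemma C.3, the variable $Z=(H_0-H)_+/N$ satisfies $\mathbb EZ\le Ch$.

That first term also bounds $|H|$, so $\mathbb EZ^2\le C$. Moreover $\mathbb EW^4\le C$, because the even moments of $z_j$ and $z_j'$ are at most those of $\mathcal N(0,S)$. Therefore

$$\mathbb E[ZW]\le(\mathbb EZ)^{1/2}\,(\mathbb EZ^2\;\mathbb EW^4)^{1/4}\le C\sqrt h\le C\beta.$$

Now (F1) and Lemma C.2 give

$$\sum_i\gamma_i\rho_i^\pi(c\gamma)\ge\sum_i\gamma_i(\tau)\rho_i^\pi(\gamma(\tau))=\mathbb E[HW]\ge H_0\,\mathbb EW-N\,\mathbb E[ZW]\ge\Phi-C\beta N.\tag{26}$$

*Step 2: restoring the rows and moving to the core.* Let $\lambda^+$ be $\lambda$ with its last entry replaced by $1$. Move each atom of $\pi$ into $\mathcal X^\circ$ as in Assumption 1, and call the result $\pi'$. By (F1) and (F4), for $s\in[0,1]$,

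$$|I^{\pi'}(s\lambda^+)-I^\pi(s\gamma)|\le S(p+1)/2+\epsilon SN\le C\beta^2N.$$

Both functions of $s$ are concave by (F1). Let $c'=c-\beta>0$. Comparing their increments over $[c',c]$ gives

$$\frac\beta2\sum_i\lambda_i^+\rho_i^{\pi'}(c'\lambda^+)\ge\frac\beta2\sum_i\gamma_i\rho_i^\pi(c\gamma)-C\beta^2N.$$

Take $\pi^*=\pi'_{c'}$. By (F3) and (26), $\sum_i\lambda_i^+\rho_i^{\pi^*}(\lambda^+)\ge\Phi-C\beta N$. Discarding the last row costs at most $S$, so

$$\sum_{i<d}\lambda_i\big(\bar\rho_i-\rho_i^{\pi^*}(\lambda^+)\big)\le C\beta N.$$

Write $\xi_i^+=\xi_i^{\pi^*}(\lambda^+)$, which is at most $e$ by (F2) and (16). On $[0,S]$, the map $\xi\mapsto\xi/(1+\lambda_i\xi)$ has slope between $(1+S)^{-2}$ and $1$. Hence

$$\sum_{i=1}^d\lambda_i(e-\xi_i^+)\le C\beta N.\tag{27}$$

*Step 3: rows of small gain.* We claim that $\xi_l^{\pi^*}(\lambda)\ge\xi_i^+$ whenever $i\le l$. The gain of row $i$ in $\lambda^+$ is at least $\lambda_l$. After sorting, the other gains in $\lambda^+$ dominate $(\lambda_1,\dots,\lambda_{d-1})$, which in turn dominates the sorted gains of $\lambda$ with row $l$ omitted. Permutation symmetry and (F2) prove the claim.

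It follows that $g_l\le q_l$, where $q_l=\min_{i\le l}(e-\xi_i^+)$. By (27), $\sum_l\lambda_lq_l\le C\beta N$. Both $(\lambda_l)$ and $(q_l)$ are nonincreasing, so Chebyshev's sum inequality gives

$$\frac1d\sum_lq_l\le\frac1N\sum_l\lambda_lq_l\le C\beta.$$

This proves (25). $\blacksquare$

### Completion of the proof

By (F5), (17) and (25), $D(e)-C\beta\le r^*\le D(e)$. Then (15) gives $0\le e-e^*\le C\beta$ and $|V(e)/V(e^*)-1|\le C\beta$.

Apply Lemma C.1 to $\pi^*$ with $t=V(e)=\alpha_0/\alpha_1$. If every $\rho_i$ were equal to $\bar\rho_i$, the right side of (18) would be $e\alpha_0+2t\alpha_0-t^2\alpha_1=V(e)$. Since $(1-t\lambda_i)^2\le1+t^2\lambda_i$, (25) and (15) give

$$v^*\ge V(e)-\frac1d\sum_i(1+t^2\lambda_i)g_i\ge V(e)-C\beta\Big(1+V(e)^2\frac Nd\Big)\ge(1-C\beta)V(e).$$

Together with (17), whose first bound is achieved by Algorithm 1, this proves the theorem. $\blacksquare$

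## Appendix D: Proof of Corollary 4.1

(a) Here $V+e=(\sigma^2+e)/\delta$, so $V-\sigma^2=(1-\delta)(V+e)$. By (7), $V-D=V^2/(V+e)$. Multiplying gives $(V-\sigma^2)(V-D)=(1-\delta)V^2$. Since $V\ge\max\{\sigma^2,D\}$, it is the larger root. Now apply Theorem 4.2 with $N=M$.

(b) The singular value decomposition puts (3) in the form (5), with $U$ Haar and an independent random gain vector $\tilde\lambda$. The empirical law of the $M$ nonzero gains converges to the Marchenko–Pastur law. Its support is an interval inside $(0,4)$, and the extreme nonzero gains converge to the endpoints of that interval [22]. Hence there are deterministic gains $\lambda$ and numbers $c\to1$ such that the event

$$\Omega=\{c\lambda\le\tilde\lambda\le\lambda\}$$

has probability $1-o(1)$. Appendix C applies to $\lambda$ after halving $A$ and $\sigma$, which changes neither $V$ nor $D$. Let $e$ and $\pi^*$ be as constructed there.

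*Upper bounds.* On $\Omega$, the server can reduce the gains to $c\lambda$ by scaling and adding noise. It then holds an observation of $\sqrt c\,x\in\mathcal X$ with gains $\lambda$, to which (17) applies. Outside $\Omega$, use the zero estimator for $r^*$ and the decoder $dA^Ty/\|A\|_F^2$ for $v^*$. Given $\tilde\lambda$, this decoder is unbiased. Its variance per entry is at most $d(\sigma^2+S\|A\|_2^2)/\|A\|_F^2$, which is bounded in $L^2$. Thus $r^*\le D(e)+o(1)$ and $v^*\le V(e)+o(1)$.

*Lower bounds.* On $\Omega$ we have $\rho_i^{\pi^*}(\tilde\lambda)\ge\rho_i^{\pi^*}(\lambda)$, so $r^*\ge D(e)-o(1)$. The proof of Lemma C.1 applies to random gains, with the right side of (18) averaged over $\tilde\lambda$. Take $t=V(e)$ in the normalization $\sigma=1$. Outside $\Omega$, the summands are at least $-t^2\tilde\lambda_i$, so they lower the bound by at most $o(1)$. On $\Omega$, we have $\max_i|\tilde\lambda_i-\lambda_i|=o(1)$. Hence $v^*\ge V(e)-o(1)$.

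The limiting spectrum of $A^TA$ has R-transform $\delta/(1-s)$, and $V$ and $D$ converge uniformly on $[0,S]$. By (7), $V(e)=(\sigma^2+D(e))/\delta+o(1)$, which gives (13). $\blacksquare$

## References

[1] H. Wen, H. Xing, and O. Simeone, "Convergence analysis of over-the-air FL with compression and power control via clipping," arXiv:2305.11135, 2023.

[2] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, 2020.

[3] H. Wen, H. Xing, and O. Simeone, "Pre-training and personalized fine-tuning via over-the-air federated meta-learning: Convergence-generalization trade-offs," arXiv:2406.11569, 2024.

[4] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017, arXiv:1602.06509.

[5] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, 2013.

[6] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

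[7] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[8] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, 2020.

[9] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," *IEEE Trans. Inf. Theory*, 2024.

[10] T. Takahashi and Y. Kabashima, "A statistical mechanics approach to de-biasing and uncertainty estimation in LASSO for random measurements," arXiv:1803.09927, 2018.

[11] Y. Li and P. Sur, "Spectrum-aware debiasing: A modern inference framework with applications to principal components regression," arXiv:2309.07810, 2023.

[12] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, 2010.

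[13] L. Sanguiao Sande and L.-C. Zhang, "Design-unbiased statistical learning in survey sampling," arXiv:2003.11423, 2020.

[14] J. Spiess, "Optimal estimation when researcher and social preferences are misaligned," working paper, 2018.

[15] S. Horváth and P. Richtárik, "A better alternative to error feedback for communication-efficient distributed learning," in *Proc. ICLR*, 2021.

[16] Y. Guo, S. Ghosh, H. Weng, and A. Maleki, "A note on the minimax risk of sparse linear regression," arXiv:2405.05344, 2024.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[18] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[19] K. Venkat and T. Weissman, "Pointwise relations between information and estimation in Gaussian noise," *IEEE Trans. Inf. Theory*, 2012.

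[20] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

[21] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[22] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
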